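# Whether Stochastic Gradient Succeeds for Linear Bandits Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

With one parameter per arm, the stochastic gradient bandit algorithm finds the best arm almost surely at any constant learning rate. We show that with linear features it is *undecidable* whether it does. From any counter machine we compute a bandit with rational features, exactly linear mean rewards and no ties. For *every* constant learning rate and *every* initialization, the algorithm converges almost surely to the best arm of this bandit if and only if the machine halts from every configuration. Global convergence is therefore $\Pi^0_2$-hard, and no checkable condition on features and rewards characterizes it. Two findings drive the proof. First, sampling noise can sustain an expanding cycle near a sub-optimal arm. This already gives a five-armed problem on which every constant learning rate fails and every Robbins–Monro schedule succeeds. Second, the cycle can serve as a clock: additional arms make each of its turns apply any prescribed bias-free ReLU network to part of the parameter vector.

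## 1. Introduction

The gradient bandit algorithm (Sutton & Barto, 2018, Section 2.8) runs stochastic gradient ascent on a softmax policy and has no explicit exploration. Mei et al. (2023a) proved that it converges almost surely to the best arm with a small constant learning rate. Their explanation is a strong growth condition: the noise shrinks with the gradient, so it needs no separate control. Mei et al. (2024) allowed any constant learning rate, and Robertson et al. (2025) extended this to finite-horizon MDPs. Baudry et al. (2025) and Lattimore (2026) studied how the regret depends on the learning rate.

These results are tabular, whereas the appeal of the algorithm is that it works with function approximation. Even for linear features, the picture is incomplete. Mei et al. (2023b) studied order-based conditions and gave a realizable problem on which exact gradient ascent fails. Lin et al. (2025) asked which features guarantee global convergence, and gave inner-product conditions that suffice at any constant learning rate. For a closely related attention model, Tarzanagh et al. (2023) described the locally attracting solutions of gradient descent by a max-margin program. These conditions are all finite tests, which suggests the following question.

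> *Is there a test on the features and rewards that tells exactly when the stochastic gradient bandit algorithm succeeds?*

We prove that there is none.

| Reference | Features | Gradient | Learning rate | Conclusion |
|---|---|---|---|---|
| Mei et al. (2023a) | tabular | stochastic | small constant | succeeds |
| Mei et al. (2024) | tabular | stochastic | any constant | succeeds |
| Mei et al. (2023b) | linear | exact | constant | can fail despite realizability |
| Lin et al. (2025) | linear | stochastic | any constant | sufficient conditions |
| **This paper** | **linear** | **stochastic** | **any constant** | **success is undecidable** |

*Table 1. Global convergence results for the gradient bandit algorithm.*

There are two main results.

- **Noise control can be necessary (Theorem 4.5).** On an explicit linear bandit with five arms, Robbins–Monro learning rates succeed from every initialization. Every constant learning rate fails with positive probability from every initialization.
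- **Success is undecidable (Theorem 5.4 and Corollary 5.5).** This holds on instances that are realizable, have no stationary points and satisfy the strong growth condition. The same instances work for all learning rates, however small.

Several ideas come from elsewhere. Fluid limits and expanding cycles are standard in the stability theory of queueing networks (Rybko & Stolyar, 1992; Dai, 1995). Counter machines were used to prove stability problems undecidable by Blondel et al. (2001) for piecewise affine maps and by Gamarnik (2002) for constrained random walks. Simulating machines by piecewise linear networks goes back to Siegelmann & Sontag (1995), and Abbe & Sandon (2020) emulate algorithms by SGD on specially designed networks. Those reductions design the transition rule or the architecture. Here both are fixed, and the mean update is the gradient of a function that strictly increases along one fixed direction. The work lies in obtaining a loop from such a system.

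Sections 2 and 3 give the algorithm and its basic properties. Section 4 constructs the clock, and Section 5 uses it to simulate counter machines. Sections 6 and 7 discuss scope and conclude. Complete proofs are in the appendix.

## 2. Gradient Bandit Algorithms with Linear Features

A *linear bandit* has finitely many arms $a$ with features $x_a\in\mathbb R^d$ and bounded rewards of mean $r(a)=\langle w,x_a\rangle$. The policy is $\pi_\theta(a)\propto\exp\langle x_a,\theta\rangle$, and the objective is $J(\theta)=\pi_\theta^\top r$. Write $\pi_t=\pi_{\theta_t}$ and $\bar x_t=\sum_a\pi_t(a)x_a$.

> **Algorithm 1** (Gradient bandit algorithm with linear features)
>
> **Input:** $\theta_1\in\mathbb R^d$ and a learning rate $\eta>0$.
>
> For $t=1,2,\dots$: sample $a_t\sim\pi_t$, observe its reward $R_t$, and set
> $$\theta_{t+1}=\theta_t+\eta\,\hat g_t,\qquad \hat g_t=R_t\,(x_{a_t}-\bar x_t).$$

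The update is unbiased: $\mathbb E_t[\hat g_t]=\nabla J(\theta_t)$. One-hot features give the algorithm of Mei et al. (2023a). We say that the algorithm *succeeds* if $\pi_t(a^*)\to1$ almost surely, where $a^*$ is the best arm.

**Assumption 2.1 (No ties).** Distinct arms have distinct mean rewards.

Each instance below has a *null arm* $0$, with $x_0=0$ and reward $\pm1$ with equal probabilities. All other rewards are deterministic. Constants $c,C>0$ may depend on the instance and on $\eta$ unless they are called absolute.

## 3. Preliminary Stochastic Gradient Analysis

The main ingredients of the tabular analysis remain valid with linear features (compare Mei et al., 2023a; Lin et al., 2025). Let $\nu_t=1-\max_a\pi_t(a)$. Call a vector $\ell$ *order preserving* if $r(a)>r(b)$ implies $\langle\ell,x_a\rangle>\langle\ell,x_b\rangle$.

**Proposition 3.1.** Almost surely $\sum_t\nu_t=\infty$. Under Assumption 2.1, the following also hold.

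1. $\mathbb E_t\|\hat g_t\|^2\le C\nu_t\le C'\|\nabla J(\theta_t)\|$.
2. If $\ell$ is order preserving, then almost surely $\langle\ell,\theta_t\rangle\ge c\sum_{s<t}\nu_s$ for all large $t$.

So there are no stationary points, and the noise per round vanishes with the gradient. This does not determine which arm the policy approaches.

Near the null arm it helps to change the unit of time. Call a round a *step* if it plays a non-null arm, and write $P_n(a)\propto\exp\langle x_a,\theta\rangle$, $a\neq0$, for the conditional law of the arm at step $n$. Decompose
$$\theta_t=S_t+o_t,\qquad S_t=\eta\sum_{s<t}r(a_s)x_{a_s},\qquad o_t=\theta_1-\eta\sum_{s<t}R_s\bar x_s. \tag{1}$$
The increments of the *offset* $o_t$ have conditional mean and second moment $O((1-\pi_t(0))^2)$. Hence the offset converges almost surely on the event $\sum_t(1-\pi_t(0))^2<\infty$.

The sum $S$, in contrast, makes a jump of constant size at every step. Measured per step, the noise does not vanish.

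## 4. New Analysis: Noise Drives a Clock

### 4.1. Greedy Paths: An Expanding Cycle

Consider four *types* of arm, with vectors
$$p_1=(5,4,0),\quad p_2=(2,0,2),\quad p_3=(3,8,0),\quad p_4=(3,9,0).$$
Type 3 will have positive reward and the others negative reward.

A *path* is a coordinatewise nondecreasing function $z(\tau)\in\mathbb R_+^4$ with $\|z(\tau)\|_1=\tau$. It records how much each type has been played. Put
$$\xi=-z_1p_1-z_2p_2+z_3p_3-z_4p_4,\qquad s_k=\langle p_k,\xi\rangle,\qquad \sigma=z_3-z_1-z_2-z_4 .$$
The *scores* $s_k$ decide which type is played. The *balance* $\sigma$ decides whether the null arm stays dominant. A path is *greedy* if $z_k$ grows only where $s_k=\max s$.

Table 2 shows a greedy motion, which we call a *turn* of size $\rho$.

| Phase | Types played | Duration$/\rho$ | $\xi/\rho$ at the end | $s/\rho$ at the end | Change of $\sigma/\rho$ |
|---|---|---|---|---|---|
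| start | | | $(0,0,-31)$ | $(0,-62,0,0)$ | |
| 1 | 1 | $2$ | $(-10,-8,-31)$ | $-(82,82,94,102)$ | $-2$ |
| 2 | 2 | $6$ | $(-22,-8,-43)$ | $-(142,130,130,138)$ | $-6$ |
| 3 | 3 | $1$ | $(-19,0,-43)$ | $-(95,124,57,57)$ | $+1$ |
| 4 | 3 and 4, ratio $9:8$ | $323/3$ | $(0,0,-43)$ | $(0,-86,0,0)$ | $+19/3$ |

*Table 2. One turn of the clock.*

A turn starts and ends on the *axis* $\{\xi_1=\xi_2=0\}$. It multiplies $\xi$ by $43/31$ and lowers $\sigma$ by $2\rho/3$. Concatenating turns of sizes $\rho(43/31)^i$, $i\in\mathbb Z$, gives a path on $[0,\infty)$ that we call a *cycle*. Summing the geometric series shows that along a cycle
$$\max s\le0,\qquad \sigma(\tau)\le-\tau/250. \tag{2}$$

Greediness alone does not force a cycle. A greedy path may rest on the axis, playing types 1, 3 and 4 in the ratio $3:33:28$, and then $\sigma$ increases. Noise ends such a rest, because a long enough run of type 1 steps reinforces itself. Condition (R2) below records this effect.

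**Definition 4.1.** A path is *$\delta$-regular at $T$* if the following hold for all intervals $I\subseteq[0,T]$.

- **(R1)** If $s_k\le\max s-\delta T$ on $I$, then $z_k$ grows by at most $\delta T$ on $I$.
- **(R2)** If $s_2\le\max s-\delta T$ on $I$, then $I$ can be cut in two so that $z_1$ grows by at most $\delta T$ on the first part and $z_2+z_3+z_4$ grows by at most $\delta T$ on the second.
- **(R3)** $\sigma\le\delta T$ on $[0,T]$.

**Lemma 4.2 (Rigidity).** For every $\kappa>0$ there is $\delta>0$ such that any path that is $\delta$-regular at $T$ stays within $\ell_1$-distance $\kappa T$ of some cycle on $[0,T]$.

**Lemma 4.3 (No monotone trap).** No greedy path on $[0,\infty)$ has nonincreasing $\sigma$.

Fix a small absolute constant $\kappa$, the corresponding $\delta$, and an absolute constant $\delta_0$ much smaller than both.

### 4.2. The Algorithm Follows the Cycle

Call the first three coordinates of $\mathbb R^d$ the *clock coordinates*, and let $e_h$ be the fourth basis vector. A *clock bandit* of height $h>0$ consists of the null arm, *working arms* of all four types, and at most one further arm $\star$. A working arm of type $k$ has feature
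$$x_a=v_a+h\,e_h,\qquad v_a\perp e_h,\qquad \|v_a-p_k\|\le\delta_0 .$$
Its reward is positive if $k=3$ and negative otherwise.

A step on such an arm adds $\eta|r(a)|$ to $z_k$. With linear interpolation this defines the path of a run. We call $\tau=\|z\|_1$ the *clock time*.

**Lemma 4.4 (Regularity).** Fix a clock bandit, $\eta>0$ and $B>0$. There are $p>0$ and increasing events $\mathcal E(n_0)$ whose conditional probability, given the history before step $n_0$, tends to $1$ uniformly as $n_0\to\infty$, with the following property.

Let $n_0$ be large, let $n\ge n_0$, and let $T$ be the clock time after step $n$. Suppose that $\mathcal E(n_0)$ holds, that at most $2pn$ of the first $n$ steps play $\star$, and that $\|o\|\le B$ and $P_j(\star)\le p$ at all steps $j\in[n_0,n]$. Then:

1. Each of these steps plays an arm $a$ with $\langle x_a,S\rangle\ge\max_{b\ne0}\langle x_b,S\rangle-4\log T$.
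2. On any interval of these steps, the number of plays of each arm $a$ is within $n^{2/3}$ of $\sum_jP_j(a)$.
3. (R1) and (R2) hold at $T$ for intervals covered by these steps, with the growth bounds improved to $\delta T/2$.

### 4.3. Learning Rate Decay Can Be Necessary

**Theorem 4.5 (A trap created by noise).** Consider the linear bandit in $\mathbb R^4$ with the null arm and the four arms $x_k=(p_k,1)$. Let $w=(-5,-2,-23/2,32)$, so that $r(3)=1$ and $r(1)=r(2)=r(4)=-1$. For every $\theta_1$ the following hold.

- **(a)** For every constant $\eta>0$, $\pi_t(0)\to1$ with positive probability.
- **(b)** For deterministic learning rates $\eta_t>0$ with $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$, $\pi_t(3)\to1$ almost surely.

On the event constructed for (a), the best arm receives a constant fraction of the infinitely many non-null plays. Sampling the best arm infinitely often is therefore not enough for success.

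## 5. New Undecidability Results

We now replace arms 2 and 3 by many nearby arms. These leave the clock intact while acting on a block $\varphi$ of further coordinates of $S$, called the *register*.

### 5.1. One Arm Computes One ReLU

For a rational vector $b\ne0$ and a rational $\lambda\ge0$, the *fold* $(b,\lambda)$ is the map
$$\varphi\mapsto\varphi+(\lambda-1)\langle b,\varphi\rangle_+\,b/\|b\|^2 .$$
A *network* is a map built from finitely many rational linear combinations and positive parts, without additive constants. Networks can compute minima, maxima and absolute values.

**Lemma 5.1 (Networks from folds).** Let $F:\mathbb R^N\to\mathbb R^N$ be a network. After appending scratch coordinates, for every small enough rational $\chi>0$ one can compute folds with $\lambda<1$ whose composition is $(\varphi,\text{scratch})\mapsto\chi\,(F(\varphi),0)$.

To make the algorithm apply a fold, take two arms with clock parts $q$ and $q+2d$, where the second overtakes the first as the clock advances. Add a *lens* arm with clock part $q+d$ and register part $b$. Up to a common term, the three logits are $-X$, $X$ and $Y$, where $X=\langle d,S\rangle$ and $Y=\langle b,\varphi\rangle$. The lens is on top for a time proportional to $Y_+$, and during that time it moves $\varphi$ along $b$.

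**Lemma 5.2 (Lens).** Let $\gamma\in[-1,1)$, $\lambda=\frac{1+\gamma}{1-\gamma}$ and $L>0$. A pair $(X,Y)$ starts with $Y=Y_0$ and $X\le-|Y_0|$. Every move increases $X$ by at most $L$ and is of one of three kinds:

- an *early* move requires $-X\ge Y-L$ and leaves $Y$ fixed;
- a *late* move requires $X\ge Y-L$ and leaves $Y$ fixed;
- a *lens* move requires $Y\ge|X|-L$ and has $\Delta Y=\gamma\,\Delta X$.

Put $Y_1=Y_0+(\lambda-1)(Y_0)_+$. Then $Y$ always lies within $4L/(1-\gamma)$ of the segment from $Y_0$ to $Y_1$. Once $X\ge|Y|$, it lies within $4L/(1-\gamma)$ of $Y_1$.

We arrange lenses in *chains*, one for each of the types $k=2,3$. Each chain uses a *dial* $\omega_k$, computed from the clock coordinates $S^1,S^2,S^3$ of $S$.

| $k$ | Dial $\omega_k$ | Range in phase $k$ | Interval $I_k$ | $\ell(\alpha)$ | $\langle\ell(\alpha),S\rangle$ | $\langle\ell(\alpha),p_k\rangle$ |
|---|---|---|---|---|---|---|
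| 2 | $S^1/S^2$ | $5/4$ to $11/4$ | $[3/2,5/2]$ | $(-1,\alpha,0)$ | $-S^2(\omega_2-\alpha)$ | $-2$ |
| 3 | $-S^2/S^3$ | $-8/43$ to $0$ | $[-1/8,-1/16]$ | $(0,1,\alpha)$ | $-S^3(\omega_3-\alpha)$ | $8$ |

Take a list of folds $(\hat b_j,\lambda_j)$, $1\le j\le M$, with all $\lambda_j<1$ if $k=2$ and all $\lambda_j>1$ if $k=3$. Divide $I_k$ into $M$ equal *windows* with midpoints $\alpha_1<\dots<\alpha_M$. Put $\ell_j=\ell(\alpha_j)$ and $\gamma_j=\frac{\lambda_j-1}{\lambda_j+1}$. For a small rational $\varepsilon_k>0$, set $q_0=p_k$ and
$$\mu_j=\frac{\gamma_j\langle\ell_j,q_{j-1}\rangle}{\|\hat b_j\|^2/\varepsilon_k^2-\gamma_j\|\ell_j\|^2}>0,\qquad d_j=\mu_j\ell_j,\qquad b_j=\frac{\mu_j}{\varepsilon_k}\hat b_j,\qquad q_j=q_{j-1}+2d_j .$$
The chain consists of *idle* arms with $v=q_0,\dots,q_M$ and lens arms with $v=q_{j-1}+d_j+b_j$. All of them tend to $p_k$ as $\varepsilon_k\to0$. The formula for $\mu_j$ gives
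$$\|b_j\|^2=\gamma_j\langle d_j,q_{j-1}+d_j\rangle, \tag{3}$$
which is the relation $\Delta Y=\gamma_j\Delta X$ of Lemma 5.2.

### 5.2. Counter Machines as Networks

A *counter machine* has finitely many states and finitely many counters with values in $\mathbb N$. Given its state and the set $Z$ of counters that are zero, it either halts or executes an *instruction*. An instruction moves to a new state and adds a vector in $\{-1,0,1\}^l$ to the $l$ counters, never decrementing a counter in $Z$. We assume that there is at least one instruction. The machine is *mortal* if it halts from every configuration.

We encode the configuration with state $q$ and counters $\mathbf n$ as $y=u\cdot(1,e_q,\mathbf n)\in\mathbb R^m$. The unit $u$ grows geometrically, so it outpaces the noise.

**Lemma 5.3 (Robust simulation).** From a counter machine one can compute networks $f:\mathbb R^m\to\mathbb R^m$ and $V:\mathbb R^m\to\mathbb R$ with the following properties.

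1. Suppose an infinite sequence satisfies $\|y_{i+1}-f(y_i)\|_\infty\le E_i$ and $V(y_i)\ge10E_i$, where $0<E_i=O(i+1)$. Then the machine is not mortal.
2. If the machine is not mortal, there is a vector $y^\circ$ such that the following holds for every $C$ and all large $R$. If $\|y_0-\sqrt R\,y^\circ\|_\infty\le C$ and $\|y_{j+1}-f(y_j)\|_\infty\le C(\log R+j)$ for all $j<i$, then
$$V(y_i)\ge\tfrac1{10}\sqrt R\,(6/5)^i,\qquad \|f(y_i)\|_\infty=O\big((i+1)\sqrt R\,(6/5)^i\big).$$

### 5.3. The Bandit of a Machine

The coordinates are the clock, the height, the register $\varphi=(y,\varphi_{\rm out},\varphi_{\rm sc},\text{scratch})$, and one *mark* coordinate. Besides the null arm, the bandit has the following arms.

- **Types 1 and 4.** One arm each, with $v=p_1$ and $v=p_4$.
- **Type 2 (computing).** The chain for the folds that Lemma 5.1 provides for
$$\varphi\mapsto\chi\,(f(y),-W,0,0),\qquad W=\min\{V(y),\ c_0\varphi_{\rm sc}-\|f(y)\|_\infty\}. \tag{4}$$
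- **Type 3 (amplifying).** The chain for a dummy fold $(e_1,1/\chi)$ followed by the $2m$ folds $(\pm e_i,1/\chi)$, where $e_i$ ranges over the coordinates of $y$. We delete the lens of the dummy fold and add $\varepsilon_3e_{\rm sc}$ to every arm of this chain.
- **The flag arm.** A copy of the first idle arm of type 3, with $\varepsilon_F(e_{\rm out}+e_{\rm mark})$ added. It also has type 3.
- **The best arm.** The arm $\star$, with $x_\star=2\Lambda w+2h\,e_h$.

The reward vector is $w=\bar w+(32/h)e_h+w_F\,e_{\rm mark}$. Here $\bar w$ is a rational clock vector near $(-5,-2,-23/2)$. Call the working arms other than the flag *ordinary*. They have distinct clock parts, so $\bar w$ can be chosen to give them distinct rewards within $1/2$ of $\pm1$.

The parameters are rational. First $c_0,\chi,\varepsilon_2,\varepsilon_3,\varepsilon_F$ are chosen small, in that order. Then $\bar w$ is chosen. Finally $\Lambda,h,w_F$ are chosen large, in that order. Every requirement on them in Appendix B is an explicit inequality involving earlier choices and finitely many absolute constants. None involves $\eta$ or $\theta_1$. The bandit is therefore computable from the machine.

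### 5.4. Undecidability of Global Convergence

**Theorem 5.4 (Main result).** The bandit of a counter machine is a linear bandit with rational data that satisfies Assumption 2.1. For every $\eta>0$ and every $\theta_1$:

- **(a)** if the machine is mortal, then $\pi_t(\star)\to1$ almost surely;
- **(b)** if it is not mortal, then $\pi_t(0)\to1$ with positive probability.

For (a), the position of $\star$ forces any failing run to converge to the null arm, and Section 4 then forces it to follow the cycle. Each turn applies $f$ to $y$ with an error of order $\log\tau$. Unless $W$ is much larger than this error, the flag arm takes over part of phase 3 and lifts $\star$ to the top. So a failing run contains an infinite computation of the machine. For (b), finitely many lucky plays start the clock and load a configuration that never halts.

**Corollary 5.5.** Fix $\eta>0$ and $\theta_1=0$. Deciding whether Algorithm 1 succeeds on a given rational linear bandit without ties is $\Pi^0_2$-hard. The same holds for success at some learning rate, success at all learning rates, success from all initializations, and sublinear expected regret.

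*Proof.* On the bandits of Theorem 5.4, each of these properties is equivalent to mortality. Mortality is $\Pi^0_2$-hard by Lemma C.2. ∎

In particular, neither the successful instances nor the failing ones are recursively enumerable. Any sound, mechanically checkable system of certificates for success misses some instance, and the same is true of certificates for failure.

## 6. Scope of the Results

The theorems concern almost sure convergence, the guarantee proved in the tabular case. The failure probabilities supplied by our proofs are positive but can be extremely small. Each turn takes a number of rounds exponential in its size, so the results make no prediction about short runs.

The size of the bandit grows with the machine, and restricted classes of features may still admit exact criteria. The hardness result is for constant learning rates without a baseline. We make no hardness claim for decaying rates, which remove the trap of Theorem 4.5.

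## 7. Conclusions

With tabular features, the strong growth condition leads to global convergence at a constant learning rate. With linear features the condition still holds, but the remaining noise can drive an unbounded computation, and whether the algorithm succeeds depends on whether that computation halts. It remains open in which fixed dimensions success is decidable, and whether the hardness persists with a learned baseline.

## A. Proofs for Sections 3 and 4

### A.1. Proof of Proposition 3.1

We have $\|x_a-\bar x_t\|\le C(1-\pi_t(a))$, and $\sum_a\pi_t(a)(1-\pi_t(a))\in[\nu_t,2\nu_t]$. Hence $\mathbb E_t\|\hat g_t\|$ and $\mathbb E_t\|\hat g_t\|^2$ are at most $C\nu_t$. On the event $\sum\nu_t<\infty$, the iterates therefore converge almost surely. But then $\nu_t$ has a positive limit, so this event is null.

For any vector $\ell$,
$$\langle\ell,\nabla J(\theta_t)\rangle=\tfrac12\sum_{a,b}\pi_t(a)\pi_t(b)\,\langle\ell,x_a-x_b\rangle\,(r(a)-r(b)). \tag{5}$$
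If there are no ties and $\ell$ is order preserving, this is at least $c\nu_t$. Taking $\ell=w$ gives part 1. The martingale part of $\langle\ell,\theta_t\rangle$ has predictable variation $O(\sum_{s<t}\nu_s)$, so it is $o(\sum_{s<t}\nu_s)$ by the martingale strong law. This gives part 2. ∎

### A.2. Proofs of Lemmas 4.2 and 4.3

Unit growth of $z_1,z_2,z_3,z_4$ changes the score vector by, respectively,
$$-(41,10,47,51),\quad -(10,8,6,6),\quad (47,6,73,81),\quad -(51,6,81,90).$$
Also $s_4-s_3=\xi_2$ and $s_1-s_3=2\xi_1-4\xi_2$. We first record five facts about greedy paths.

**(i) Always $\xi_2\le0$, and hence $s_4\le s_3$.** Only type 3 increases $\xi_2$, and it is not played when $\xi_2>0$.

**(ii) If $s_3=\max s>s_1$, the path plays type 3 until $\xi_2=0$, and then types 3 and 4 in the ratio $9:8$ until it reaches the axis.** While $s_3>s_1$, type 1 is not played. Type 4 is played only where $\xi_2=0$, so $\xi_2$ is nondecreasing and $9z_4'\le8z_3'$ almost everywhere. Thus
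$$(s_3-s_2)'=2z_2'+67z_3'-75z_4'>0,$$
and type 2 is not played either. While $\xi_2<0$, only type 3 is played, and $s_3-s_1$ increases. Afterwards $\xi_2$ stays at $0$, which forces the ratio $9:8$, and $\xi_1$ increases to $0$.

**(iii) If $s_2>\max(s_1,s_3)$, the path plays type 2 until case (ii) begins.** Type 2 increases both $s_2-s_1$ and $s_3-s_2$.

When (ii) or (iii) applies at time $\tau$, the axis is reached by time $C\tau$.

**(iv) If $s_1=\max s$ on $(0,\tau]$, the path spends positive time on the axis.** Otherwise $z_4(\tau)=0$, because $s_4=s_1=\max s$ can hold only on the axis. Then
$$2(s_3-s_1)+(s_2-s_1)=19z_1+10z_2+11z_3>0,$$
which contradicts $s_1=\max s$.

**(v) A nonzero $z\in\mathbb R^4_+$ with $z_2=0$ and $\xi_1=\xi_2=0$ has $\sigma>0$.** The equations are $3(z_3-z_4)=5z_1$ and $8z_3-9z_4=4z_1$. They force $z_1>0$ and give $\sigma=2z_1/3$.

*Proof of Lemma 4.2.* By scaling, take $T=1$. Paths are Lipschitz, so by compactness it suffices to show that every uniform limit of $\delta$-regular paths, as $\delta\to0$, is part of a cycle. Such a limit is greedy and has $\sigma\le0$. Every closed interval on which $s_2<\max s$ can be cut so that type 1 is not played before the cut and only type 1 is played after it.

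The limit visits the axis at arbitrarily small positive times. If it did not, (ii) and (iii) would give $s_1=\max s$ near time $0$, contradicting (iv). At each such visit, (v) gives $z_2>0$. So $\xi=(0,0,-31\rho)$ for some $\rho>0$, and $s_2<\max s$ on a short interval starting there.

The cut of this interval is at its left end. Otherwise only types 3 and 4 would be played at first. This would keep $\xi_2=0$ and make $\xi_1>0$, so that $s_1>s_3=s_4$, contrary to greediness.

Hence type 1 takes a strict lead and is played alone until $s_2$ catches up. Near that moment only types 1 and 2 can be played, and both increase $s_2-s_1$. Then (iii) and (ii) complete the turn of Table 2. Since this holds from arbitrarily early visits, the limit is part of a cycle. ∎

*Proof of Lemma 4.3.* Suppose $\sigma$ is nonincreasing. The motion in (ii) increases $\sigma$, and (iii) leads to (ii), so $s_1=\max s$ always. At positive times on the axis, (v) gives $z_2>0$, so $s_2<\max s$ and type 2 is not played. At almost all such times $\xi_1'=\xi_2'=0$, and (v) applied to $z'$ gives $\sigma'>0$. So the time spent on the axis is zero, contradicting (iv). ∎

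### A.3. Proof of Lemma 4.4

Define the lead of type 1 by
$$\Gamma=\max_{a\text{ of type }1}\langle x_a,S\rangle-\max_{a\text{ of type }3\text{ or }4}\langle x_a,S\rangle .$$
Each step changes $\Gamma$ by at most some $C_1$. A type 1 step raises it by at least some $c_1>0$, since $\langle p_1,p_3\rangle=47$ and $\langle p_1,p_4\rangle=51$ exceed $\|p_1\|^2=41$.

Call a step *quiet* if $\|o\|\le B$ and both $\star$ and type 2 have probability at most $p$. Take $p$ small. Then take $A$ so large that, at a quiet step, type 1 has probability at most $p$ when $\Gamma<-A$ and at least $1-3p$ when $\Gamma\ge A$. In the latter case $\Gamma$ has drift at least $c_1/2$. When $|\Gamma|\le A$, type 1 has probability at least some $p_A>0$.

Choose $K>0$ with $p_A(c_1/2)e^{Kc_1/2}>2C_1$, and let
$$\Psi(\Gamma)=\int_{-A}^{\max(\Gamma,-A)}e^{K\min(x,\,A+c_1)}\,dx .$$
This function is nonnegative, convex and Lipschitz. At a quiet step its drift satisfies the following bounds.

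- For $\Gamma<-A$, it is nonnegative, because $\Psi(\Gamma)=0$.
- For $|\Gamma|\le A$, it is at least $p_A(c_1/2)e^{K(\Gamma+c_1/2)}-C_1e^{K\Gamma}\ge C_1e^{-KA}$.
- For $\Gamma>A$, it is at least $c_1/2$, by convexity.

Let $\mathcal E(n_0)$ be the event that the following hold for every $n\ge n_0$.

- Step $n$ plays an arm whose logit is within $3\log n$ of the largest non-null logit.
- On every interval of steps in $[n_0,n]$, each arm count and the change in $\Psi(\Gamma)$ are within $n^{2/3}$ of their compensators.

A union bound and Azuma's inequality give the required probability. Under the hypotheses, $T$ and $n$ are comparable and the offset is bounded. This proves parts 1 and 2.

For a working arm of type $k$,
$$|\langle x_a,S\rangle-h^2\sigma-s_k|\le20\delta_0T+Cpn .$$
So where $s_k\le\max s-\delta T$, all arms of type $k$ trail by at least $\delta T/2$ and are not played. This gives (R1).

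On an interval as in (R2), all steps are therefore quiet. Cut the interval at the first step with $\Gamma\ge n^{3/4}$, or at its end if there is no such step. Before the cut, the drift bounds show that only $O(n^{3/4})$ steps have $\Gamma\ge-A$. So at most $pn+O(n^{3/4})$ steps have type 1. After the cut, $\Psi(\Gamma)$ cannot fall by more than $n^{2/3}$, so $\Gamma\ge A$ throughout. Hence at most $3pn+O(n^{2/3})$ steps have another type. For small $p$, both counts correspond to clock time at most $\delta T/2$. ∎

### A.4. Entering the Cycle

**Lemma A.1.** In a clock bandit, call some working arms *ordinary*, including a chosen *base arm* of each type. Assume the following.

> **(H)** If only ordinary arms have been played and the path is within $\kappa\tau$ of a cycle at the current clock time $\tau$, then $\langle x_a,S\rangle\le-c\tau$ for all working arms $a$. If $\star$ is present, then also $\langle x_\star-x_a,S\rangle\le-c\tau$.

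Fix $\eta$, $\theta_1$, and for each $R$ a list of $O(\sqrt R)$ ordinary arms. For all large $R$, the following event has positive probability.

The first steps play base arms and track a cycle within $O(1)$ up to clock time $R$, where that cycle begins a phase 2. The next steps play the list. From then on, up to and including the first step (if any) that plays a non-ordinary arm, the offset is bounded independently of $R$, the conclusions of Lemma 4.4 hold, and at each clock time $T$ the path is within $\kappa T$ of a cycle on $[0,T]$.

*Proof.* **First**, we make the null arm dominant, using the perceptron argument of Novikoff (1962). By (H) there is a vector $u$ with $\langle u,x_a\rangle\le-1$ for all $a\neq0$. Suppose every round plays the null arm and receives $+1$, so that $\theta\leftarrow\theta-\eta\bar x$. Then $\langle u,\theta\rangle$ grows by at least $\eta(1-\pi_t(0))$ per round. Meanwhile $\|\theta\|^2$ grows by at most $C$ per round, because
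$$-\langle\theta,\bar x\rangle\le\sum_ae^{\langle x_a,\theta\rangle}\big(-\langle x_a,\theta\rangle\big)_+\le C .$$
Thus $\sum_{s\le t}(1-\pi_s(0))=O(\sqrt t)$. For any $A$, finitely many such rounds lead to a point $\theta^\circ$ at which all non-null logits are below $-A$.

**Second**, we prescribe the tracking steps and the list, with no null rounds between them. To track the cycle, play the base arm $a$ of type $k$ whenever the cycle's $z_k$ passes a multiple of $\eta|r(a)|$. By (H), $\langle x_a,S\rangle\le C-c\tau$ for all $a\ne0$ during this stage, with $C$ independent of $R$ and $A$. For large $A$, induction in (1) shows that the offset moves by at most $C'e^{-A}\le1/2$. Both stages are finite, so they occur with positive probability. Let $n_0$ be the index of the next step.

**Third**, we let the algorithm run freely. Stop it when $\|o-\theta^\circ\|>1$ or when the conclusion of (H) fails. Until then, $1-\pi_t(0)\le Ce^{-c\tau}$. The sum of $1-\pi_t(0)$ over the wait for one step has expectation at most $1$. Hence, up to the stopping time,
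$$\mathbb E\sum_t(1-\pi_t(0))^2=O(e^{-cR}).$$
By (1) and Doob's inequality, with probability tending to $1$ the offset moves by less than a further $1/2$ up to that time. Intersect this event with $\mathcal E(n_0)$ for $B=\|\theta^\circ\|+1$.

Now induct over the steps. Closeness to a cycle and (H) give the hypotheses of Lemma 4.4 at the next step, and (2) gives (R3). The prescribed part satisfies (R1) and (R2) with growth $O(\sqrt R)$. No interval as in (R2) contains the junction with the free part, since $s_2=\max s-O(\sqrt R)$ there. So the path is $\delta$-regular, and Lemma 4.2 completes the induction. ∎

### A.5. Proof of Theorem 4.5

**Part (a).** Let all four working arms be ordinary, and take empty lists. Since $\langle x_k,S\rangle=s_k+\sigma$, hypothesis (H) follows from (2). On the event of Lemma A.1, all non-null logits tend to $-\infty$.

**Part (b).** The martingale $\sum_t\eta_t(\hat g_t-\nabla J(\theta_t))$ converges almost surely. Adding its tail to $\theta_t$ gives a sequence with
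$$\tilde\theta_{t+1}=\tilde\theta_t+\eta_t\nabla J(\theta_t),\qquad \tilde\theta_t-\theta_t\to0 .$$
By Theorem C.1, $J(\theta_t)$ converges and $\nabla J(\theta_t)\to0$. Since $\langle w,\nabla J\rangle=\operatorname{Var}_\pi(r)$, the limit is $-1$, $0$ or $1$. We exclude the first two values.

*The limit $-1$.* Here $\epsilon_t=\pi_t(0)+\pi_t(3)\to0$ and $\|\nabla J(\theta_t)\|\le C\epsilon_t$. Writing $\operatorname{Ent}$ for entropy, for large $t$ we have
$$\langle\theta_t,\nabla J(\theta_t)\rangle=\sum_a\pi_t(a)(r(a)+1)\big(\log\pi_t(a)+\operatorname{Ent}(\pi_t)\big)\le\epsilon_t\log(5\epsilon_t).$$
So $\|\tilde\theta_t\|$ is eventually nonincreasing. This contradicts $\epsilon_t\to0$.

*The limit $0$.* Here $\pi_t(0)\to1$. Let $\Phi(\theta)=\sum_{k=1}^4r(k)e^{\langle x_k,\theta\rangle}$. Then
$$\nabla J(\theta_t)=\sum_k(1+o(1))\,r(k)\,e^{\langle x_k,\tilde\theta_t\rangle}x_k .$$
The $x_k$ are linearly independent, so $\|\nabla\Phi(\theta)\|\ge c\sum_ke^{\langle x_k,\theta\rangle}$. A Taylor expansion shows that $\Phi(\tilde\theta_t)$ eventually increases. It tends to $0$, so it is eventually negative.

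Define a path by $z_k=\sum_{s<t}\eta_se^{\langle x_k,\tilde\theta_s\rangle}$. It has infinite length because $\|\theta_t\|\to\infty$, and
$$\tilde\theta_t=\sum_kr(k)z_kx_k+o(\|z\|_1).$$
Its balance has increments $\eta_t\Phi(\tilde\theta_t)$, which are eventually negative. Any subsequential limit of $z(R\,\cdot)/R$ as $R\to\infty$ is therefore a greedy path with nonincreasing $\sigma$. This contradicts Lemma 4.3. ∎

## B. Proofs for Section 5

### B.1. Proof of Lemma 5.1

Let $\mathcal C$ be the set of positive rational multiples of compositions of folds with $\lambda<1$. It is closed under composition, because folds are positively homogeneous.

The folds $(b,\lambda)$ and $(-b,\lambda)$ together scale the direction $b$ by $\lambda$. So $\mathcal C$ contains every positive semidefinite matrix with rational eigenvalues and a rational orthogonal eigenbasis. In particular, it contains the maps that erase or rescale one coordinate. The identity
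$$\begin{pmatrix}4&\mp1\\\mp1&4\end{pmatrix}\begin{pmatrix}2&0\\0&1\end{pmatrix}\begin{pmatrix}2&\pm1\\\pm1&2\end{pmatrix}=\begin{pmatrix}15&\pm6\\0&6\end{pmatrix},$$
combined with rescalings, shows that $\mathcal C$ contains the map adding any rational multiple of one coordinate to another. The fold $(-e_i,0)$ replaces a coordinate by its positive part.

With these operations we erase the scratch, evaluate $F$ in it, erase the input, copy the result back and erase the scratch again. Further uniform scalings reduce the resulting factor to any smaller positive rational. ∎

### B.2. Proof of Lemma 5.2

Let $N$ be the total increase of $X$ due to lens moves, so that $Y=Y_0+\gamma N$. The target $Y_1$ corresponds to $N_1=2(Y_0)_+/(1-\gamma)$.

At the first lens move, $X\ge-Y_0-L$. So before any lens move,
$$-Y_0-L+N\le X\le Y_0+\gamma N+L .$$
Hence $N\le N_1+4L/(1-\gamma)$ at all times.

Before an early move, $X-N\le X+Y-Y_0\le L-Y_0$, because $\gamma\ge-1$. Thus $X-N\le2L-Y_0$ until the first late move. Just before that move, or as soon as $X\ge|Y|$ if that happens earlier, we have $X\ge Y_0+\gamma N-L$. These two inequalities give $(1-\gamma)N\ge2Y_0-3L$. Since $N$ is nonnegative and nondecreasing, $N\ge N_1-3L/(1-\gamma)$ from then on. ∎

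### B.3. Proof of Lemma 5.3

Write $y=(u,\mathbf g,\mathbf c)$, where $\mathbf g$ is indexed by states and $\mathbf c$ by counters. For an instruction $\iota=(q,Z)$ with next state $q'_\iota$ and increment $\mathbf d_\iota$, define
$$D_\iota=\max\Big\{\|\mathbf g-ue_q\|_\infty,\ \max_{j\in Z}|\mathbf c_j|,\ \max_{j\notin Z}(u-\mathbf c_j)\Big\},\qquad G_\iota=\min\{u,(2u-4D_\iota)_+\},$$
$$V(y)=\frac u4-\min_\iota D_\iota,\qquad f(y)=\frac65\Big(u,\ \sum_\iota G_\iota e_{q'_\iota},\ \mathbf c+\sum_\iota G_\iota\mathbf d_\iota\Big).$$
Distinct instructions satisfy $D_\iota+D_{\iota'}\ge u$. So if $V(y)>0$, exactly one *active* instruction has $D_\iota<u/4$, and
$$f(y)=\tfrac65\,(u,\ ue_{q'_\iota},\ \mathbf c+u\mathbf d_\iota).$$

Consider a sequence with $V(y_i)>0$ and errors at most $E_i$, and let $\mathbf d_i$ be the active increments. Mark division by $(6/5)^i$ with a hat. For any vectors with $\mathbf n_{i+1}=\mathbf n_i+\mathbf d_i$,
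$$|\hat u_{i+1}-\hat u_i|\le\hat E_i,\qquad \big\|(\hat{\mathbf c}_{i+1}-\hat u_{i+1}\mathbf n_{i+1})-(\hat{\mathbf c}_i-\hat u_i\mathbf n_i)\big\|_\infty\le\hat E_i\,(1+\|\mathbf n_{i+1}\|_\infty). \tag{6}$$

**Part 1.** We have $u_i\ge4V(y_i)\ge40E_i$, so $u_{i+1}\ge1.1u_i$. By (6), $\hat u_i$ converges. Its limit is positive, since a zero limit would give $u_i=O(i+1)$.

By (6) again, $\mathbf c_i/u_i-\mathbf n_i$ converges. Choose the integer vector $\mathbf n_0$ so that the limit lies in $[-1/2,1/2]^l$. Each entry of $\mathbf c_i/u_i$ lies in $[-1/4,1/4]$ if the counter belongs to the active set $Z$, and is at least $3/4$ otherwise. For large $i$, the corresponding entry of $\mathbf n_i$ is therefore $0$ in the first case and at least $1$ in the second.

Also $\mathbf g_{i+1}/u_{i+1}=e_{q'_\iota}+o(1)$, where $\iota$ is active at time $i$. So a tail of the sequence describes an infinite run of the machine.

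**Part 2.** Let $(q_i,\mathbf n_i)$ be an infinite run, and put $y^\circ=(1,e_{q_0},\mathbf n_0)$. Suppose the correct instruction has been active at all times before $i$. Summing (6) gives $\hat u_i=\sqrt R+O(\log R)$ and $\hat{\mathbf c}_i-\hat u_i\mathbf n_i=O(\log R)$, uniformly in $i$. Also $\hat{\mathbf g}_i-\hat u_ie_{q_i}=O(\log R)$. For large $R$, the correct instruction is therefore active at time $i$, and both stated bounds hold. ∎

### B.4. One Turn of the Machine

We analyze a stretch of the run at large clock times $\tau$, under the following conditions.

- Part 1 of Lemma 4.4 holds at every step.
- At each $\tau$, the path is within $\kappa\tau$ of a cycle on $[0,\tau]$.
- The number of plays of $\star$ is $o(\tau)$, and $\star$ is not played in phases 2 and 3.
- Only $O(1)$ type 2 lenses were played before the stretch.

Such a path passes through successive turns whose sizes grow by factors in $[1.3,1.5]$. Its phases are defined up to errors $O(\kappa\tau)$ in their endpoints.

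By Table 2, type 2 arms can be played only near phase 2, and type 3 arms only near phases 3 and 4. In those periods the dial $\omega_k$ lies in $I_k$ only in the interior of phase $k$. There only type $k$ arms are played, and each of them increases $\langle\ell(\alpha),S\rangle$ for every $\alpha\in I_k$. So the dial crosses the windows once per turn, in order.

Let $T_i$ be the clock time at which $\omega_2$ enters $I_2$ in turn $i$. Let $y_i$ and $W_i$ be the values of $y$ and $W$ at that time. The *test* is the part of phase 3 in which $\omega_3\in[-1/6,-1/7]$. It precedes $I_3$ and lasts for clock time at least $c_{\rm test}T_i$, where $c_{\rm test}$ is absolute.

**Lemma B.1.** There is a computable constant $E$, depending only on the two chains, such that the following hold when $T_i$ is large.

1. When $\omega_2$ leaves $I_2$, $|\varphi_{\rm out}+\chi W_i|\le E\log T_i$. From then until $T_{i+1}$, only the flag changes $\varphi_{\rm out}$.
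2. During the test, only the flag and the first idle arm of type 3 are played. All other working arms trail by at least $cT_i$.
3. If $W_i\ge0$, then $\|y_{i+1}-f(y_i)\|_\infty\le E\log T_i$.

*Proof.* Put $L=5\log T_i$. For large $T_i$, this exceeds both the tolerance in Lemma 4.4 and the effect of a single step.

**Size of the register.** Taking $\chi\le1/3$, the type 3 chain has $\mu_j\in[3\varepsilon_3^2,10\varepsilon_3^2]$ and $\|b_j\|\le10\varepsilon_3$. So type 3 arms move $\varphi$ by at most $12\varepsilon_3$ per unit of clock time.

The only other arms that move $\varphi$ are the type 2 lenses. The logit of such a lens is the average of two idle logits plus $\langle b_j,\varphi\rangle$. So it is played only if $\langle b_j,\varphi\rangle\ge-4\log\tau$. It moves $\varphi$ along $-b_j$, and therefore raises $\|\varphi\|^2$ by at most $O(\log\tau)$. Hence
$$\|\varphi\|\le12\varepsilon_3\tau+O(\sqrt{\tau\log\tau})\le13\varepsilon_3\tau. \tag{7}$$

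**Separation of the windows.** Consider a chain of length $M$ during a period in which its type can be played. Outside the interior of window $j$, we have $|\langle d_j,S\rangle|\ge c_2\mu_jT_i/M$ with $c_2$ absolute. The sign is negative before the window and positive after it.

Call the register *small* for the chain if $|\langle b_j,\varphi\rangle|\le c_2\mu_jT_i/(2M)$ for all its lenses. While it is small, a lens outside its own window trails one of its idle neighbors by at least $cT_i$ and is not played. In window $j$, the only arms of the chain that can be played are then lens $j$ and the idle arms $q_{j-1}$ and $q_j$. By (3), their plays are moves as in Lemma 5.2. The window starts with $X\le-|Y|$ and ends with $X\ge|Y|$. So it applies fold $j$, with error at most $4L/((1-\gamma_j)\|b_j\|)$.

**Phase 2.** Choose $\varepsilon_3$ so small that (7) makes the register small for the type 2 chain at all times. Folds with $\lambda<1$ are $1$-Lipschitz, so the errors add up. The chain therefore applies (4) with error at most an explicit multiple of $\log T_i$. This proves part 1.

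**The test.** The register is small for the type 3 chain whenever $\|y\|_\infty\le c_3\varepsilon_3T_i/m$, with $c_3$ absolute. After phase 2,
$$\|y\|_\infty\le13\chi\operatorname{Lip}(f)\,\varepsilon_3T_i+O(\log T_i).$$
This is below the threshold if $\chi$ is small in terms of $f$ and $m$. Part 2 follows.

**Amplification.** If $W_i\ge0$, then $\|f(y_i)\|_\infty\le c_0\varphi_{\rm sc}\le13c_0\varepsilon_3T_i$. For $c_0\le c_3/(26m)$, this is at most half the threshold.

The flag differs in logit from the idle arm $q_0$ by at most $\varepsilon_F(13\varepsilon_3+\varepsilon_F+o(1))\tau$. For small $\varepsilon_F$, it therefore trails $q_1$ by at least $cT_i$ after the dummy window, and it does not interfere with the lenses.

By the first assertion of Lemma 5.2 and induction over the steps, the register stays small through all the windows. Together the windows multiply $y$ by $1/\chi$, with error at most an explicit multiple of $\log T_i$. The register is still small afterwards, so no lens is played again before $T_{i+1}$. This proves part 3. ∎

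Since $E$ does not depend on $\varepsilon_F$, we may also require $\varepsilon_FE\le1/100$.

### B.5. Proof of Theorem 5.4

Let $r_F$ be the reward of the flag. Choose $\Lambda\ge1$ so that $\Lambda$ times the smallest reward gap among the null and ordinary arms exceeds $200$. Choose $h$ above a large absolute constant, with $h^2\ge300(4\Lambda+101)$.

As $w_F\to\infty$, $r_F$ grows linearly, $r(\star)=2\Lambda\|w\|^2+64$ grows quadratically, and $x_\star$ is the only feature that changes. For large $w_F$, there are therefore no ties, $\star$ is the best arm, and the following hold.

- **(S1)** For each working arm $a$, the vector $\frac12x_\star-x_a=\Lambda w-v_a$ is order preserving.
- **(S2)** $\langle x_\star-x_a,x_\star-x_b\rangle>0$ for all $a,b\ne\star$.
- **(S3)** $\Lambda r_F\,c_{\rm test}>3(h^2+100)$.

To check (S1), note that the vector has inner product $\Lambda r(b)-\langle v_a,v_b\rangle$ with a working arm $b$, where $|\langle v_a,v_b\rangle|\le100$. Its inner product is $0$ with the null arm and $\Lambda(r(\star)-2r(a)+64)$ with $\star$.

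For a working arm $a$, up to errors proportional to the number of plays of $\star$,
$$|\langle x_a,S\rangle-h^2\sigma|\le100\tau,\qquad \big|\langle x_\star-x_a,S\rangle-2\Lambda\langle w,S\rangle-h^2\sigma\big|\le100\tau. \tag{8}$$
Note also that $\langle w,S\rangle=\eta\sum_sr(a_s)^2$ is nondecreasing.

**Part (a).** Let $\mathcal B$ be the event $\pi_t(\star)\not\to1$. We show that if $\mathbb P(\mathcal B)>0$, the machine is not mortal. The three claims below hold almost surely on $\mathcal B$. Put
$$U_t=\max_{a\text{ working}}\langle x_a,\theta_t\rangle,\qquad D_t=\langle x_\star,\theta_t\rangle-U_t .$$

**Claim 1.** *We have $U_t\to-\infty$ and $D_t\to-\infty$, and the offset converges.*

Let $\pi_t^{\rm w}$ be the total probability of the working arms. By (5) and (S2), for each $a\ne\star$ the gap $\langle x_\star-x_a,\theta_t\rangle$ has drift at least
$$(1-\pi_t(\star))\,\big(c\,\pi_t(\star)-C\,\pi_t^{\rm w}\big).$$
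If $D_t\ge A_0$ for a large $A_0$, this is at least $c'\nu_t$. The increments of the gap are bounded and have second moment $O(\nu_t)$. So for small $\beta>0$, each process $\exp(-\beta\langle x_\star-x_a,\theta_t\rangle)$ is a supermartingale while $D_t\ge A_0$.

Consequently there is $A_1$ such that, from any state with $D_t\ge A_1$, the inequality $D\ge A_0$ holds forever with probability at least $1/2$. In that case all the gaps tend to infinity, as in Proposition 3.1, so $\pi_t(\star)\to1$. By Lévy's zero–one law, on $\mathcal B$ we have $D_t<A_1$ eventually.

By (S1) and Proposition 3.1,
$$\tfrac12(D_t-U_t)=\tfrac12\langle x_\star,\theta_t\rangle-U_t\ge c\sum_{s<t}\nu_s$$
for large $t$. So on $\mathcal B$ every non-null logit is eventually at most $2A_1-2c\sum_{s<t}\nu_s$, which tends to $-\infty$. Hence $\nu_t=1-\pi_t(0)\le C\exp(-2c\sum_{s<t}\nu_s)$. This gives $\sum\nu_t^2<\infty$, so the offset converges.

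Finally, fix integers $A$ and $B$. By (S2) with $b=0$, each play of $\star$ raises every $\langle x_\star-x_a,S\rangle$ by a positive constant. Start from a state with $D_t\ge-A$ and $\|o\|\le B$. A fixed number of consecutive steps on $\star$ brings $D$ above $A_1$, unless $\|o\|$ exceeds $B$ first. So one of these two outcomes has conditional probability bounded away from zero. By Lévy's law, on $\mathcal B\cap\{\sup\|o\|\le B\}$ we have $D_t\ge-A$ only finitely often. This proves the claim.

**Claim 2.** *The conditions of Section B.4 hold from some time on.*

By Claim 1, $P_n(\star)\to0$, so $\star$ is played $o(n)$ times in $n$ steps. Lemma 4.4 applies with some integer $B$ and some $n_0$. It gives (R1) and (R2) at all large $T$, because the first $n_0$ steps are negligible. Since $U_t\to-\infty$, (8) gives $\sigma\le100T/h^2+o(T)$ on $[0,T]$, which implies (R3). By Lemma 4.2, the path is within $\kappa T$ of a cycle for all large $T$.

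In phases 2 and 3 of a turn of size $\rho$, Table 2 shows that $\sigma$ is at least $\rho$ below its value at the end of that turn. At the end of the turn, $D\le0$. Since $\langle w,S\rangle$ is nondecreasing, (8) gives
$$D\le-h^2\rho+C_2\rho\le-\rho$$
in those phases, where $C_2$ is absolute. So $\star$ is not played there.

**Claim 3.** *For all large $i$, $W_i\ge10E\log T_i$.*

Suppose that $W_i<10E\log T_i$ for some large $i$. The lead of the flag over the first idle arm of type 3 is
$$\varepsilon_F(\varphi_{\rm out}+S^{\rm mark})+O(1),\qquad S^{\rm mark}\ge0 .$$
By Lemma B.1 and $\varepsilon_FE\le1/100$, this lead is at least $-\frac14\log T_i$ throughout the test. So the flag has probability at least $cT_i^{-1/4}$ at each step of the test. By part 2 of Lemma 4.4, it is played at least $c'T_i^{3/4}$ times in the first half of the test, measured in clock time.

Each of these plays raises the lead by a positive constant. The lead then exceeds $L$, so only the flag is played in the second half. At the end of the test we therefore have $\langle w,S\rangle\ge r_Fc_{\rm test}T_i/2$ and $\tau\le2T_i$. By (8) and (S3), $D>0$ at that time. For large $i$ this contradicts Claim 1.

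By Claim 3 and Lemma B.1, a tail of $(y_i)$ satisfies the hypotheses of part 1 of Lemma 5.3, with $E_i=E\log T_i=O(i+1)$. So the machine is not mortal.

**Part (b).** Suppose the machine is not mortal, and take $y^\circ$ from Lemma 5.3.

We first verify (H). If only ordinary arms have been played, then $\langle w,S\rangle\le2\tau$. Near a cycle, $\sigma\le-\tau/300$ by (2). So (8) and the choice of $h$ give $\langle x_a,S\rangle\le-\tau$ and $\langle x_\star-x_a,S\rangle\le-\tau$.

For types 2 and 3, take the first idle arms as base arms. Each type 3 lens adds a fixed positive multiple of some $\pm e_i$ to $y$. So a list of $O(\sqrt R)$ such lenses sets $y=\sqrt R\,y^\circ+O(1)$. Work on the event of Lemma A.1 for this list. We show that, for large $R$, no non-ordinary arm is ever played.

By (H) and part 1 of Lemma 4.4, $\star$ cannot be the first such arm. Until the flag is played, Section B.4 applies, with $R\cdot1.3^i\le T_i\le2R\cdot1.5^i$. Type 3 occupies a constant fraction of each turn and raises $\varphi_{\rm sc}$ at rate $\varepsilon_3$. So $\varphi_{\rm sc}\ge cT_i$ at time $T_i$.

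Induction on $i$, using Lemma B.1 and part 2 of Lemma 5.3, now gives
$$\|f(y_i)\|_\infty=O\big((i+1)\sqrt R\,1.2^i\big),\qquad W_i\ge\tfrac1{10}\sqrt R\,1.2^i .$$
After turn $i$ has crossed $I_2$, and until $T_{i+1}$, the flag trails the first idle arm of type 3 by at least $\varepsilon_F(\chi W_i-E\log T_i)$. For large $R$ this exceeds $5\log T_i$, uniformly in $i$. At the remaining times, no type 3 arm can be played. So the flag is never played.

The conclusion of (H) therefore holds forever, and the offset stays bounded. All non-null logits tend to $-\infty$, so $\pi_t(0)\to1$ on an event of positive probability. ∎

## C. Miscellaneous Supporting Results

**Theorem C.1** (special case of Bertsekas & Tsitsiklis, 2000, Proposition 3). Let $J$ be bounded with Lipschitz gradient. Let $\theta_{t+1}=\theta_t+\eta_t\hat g_t$, where $\hat g_t$ is bounded and $\mathbb E_t[\hat g_t]=\nabla J(\theta_t)$. Suppose the rates $\eta_t>0$ are deterministic, with $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$. Then almost surely $J(\theta_t)$ converges and $\nabla J(\theta_t)\to0$.

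**Lemma C.2** (Kurtz & Simon, 2007; see also Blondel et al., 2001). Mortality of counter machines is $\Pi^0_2$-hard.

*Proof.* Deciding whether a counter machine $\mathsf M$ halts on every input is $\Pi^0_2$-complete. Build $\mathsf M'$ with extra counters for an input, a budget, a timer and scratch work. Its main loop does the following.

1. Clear all counters except the input and the budget.
2. Copy the input into $\mathsf M$ and the budget into the timer, restoring both through the scratch counter.
3. Run $\mathsf M$ from its start state, decrementing the timer at each instruction, and halt if $\mathsf M$ halts.
4. When the timer reaches zero, increment the budget and repeat.

Every inner loop decrements a counter that it never increments. So from any configuration, $\mathsf M'$ halts or reaches the top of the main loop. From there it tries one fixed input with ever larger budgets. Hence $\mathsf M'$ is mortal exactly when $\mathsf M$ halts on every input. ∎
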